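\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\NC}{\mathbf{NC}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\bb}{\bar{\beta}}
\newcommand{\lan}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{$L$-cumulants, $L$-convolutions and relay partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zwiernik's $L$-cumulants are obtained from cumulants by replacing the lattice of all set partitions with a smaller one. We ask for which lattices they can be added, in the sense that the sum of the $L$-cumulants of two random variables always belongs to a third random variable. There is a continuum of families of lattices closed under restriction and under refinement of blocks. We prove that exactly six of them have this property, and that all the others fail already for binary variables. Five of the six, including the tree partitions of caterpillars, correspond to known convolutions. The sixth allows crossings of one special kind. It gives a new convolution of probability measures, under which the sum of two fair coin tosses has the semicircle law.
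\end{abstract}
\maketitle

\section{Introduction}

Cumulants owe much of their usefulness to the fact that they add when independent random variables are added. Free and Boolean cumulants, which are defined by non-crossing and by interval partitions, do not add in this situation. However, each of them adds under its own convolution of probability measures \cite{Voi,Spe94,SW}. In these three cases a lattice of partitions encodes a way of summing random variables.

In \cite{Zw} Zwiernik attached cumulants to an arbitrary family of partition lattices. These \emph{$L$-cumulants} include central moments and tree cumulants, and they have been applied to hidden tree models and to secant varieties \cite{Zw,MOZ}. He lists four properties of the classical cumulants: (P1) vanishing under independence, (P2) semi-invariance, (P3) multilinearity and (P4) additivity. Versions of the first three are proved in \cite[Section 5]{Zw}, but the fourth is not taken up there. Read literally, it holds only for the classical cumulants (Remark~\ref{rem:literal}). In this paper we determine when it holds for \emph{some} notion of sum.

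Our setting is the following. Let $\Pi([n])$ be the lattice of partitions of $[n]=\{1,\ldots,n\}$. Consider a family $\bL=(L([n]))_{n\geq1}$, where $L([n])\subseteq\Pi([n])$ contains the minimal and the maximal partition. For a finite set $B$ of integers, $L(B)$ is the copy of $L([|B|])$ given by the increasing bijection. This is condition (C2) of \cite{Zw} with an order preserving identification. We call $\bL$ \emph{admissible} if the restriction of any $\pi\in L([n])$ to any $B\subseteq[n]$ lies in $L(B)$, and if the following holds.
\begin{itemize}
\item[(C0)] If $\nu\in L([n])$ and $\pi_B\in L(B)$ for every block $B\in\nu$, then $\bigcup_B\pi_B\in L([n])$.
\end{itemize}
This is equivalent to the product condition on intervals called (C0) in \cite{Zw}. It makes $L([n])$ closed under meets, and hence a lattice. The families $\bPi$, $\NC$, $\bI$ and $\mathbf{C}$ of all, non-crossing, interval and one-cluster partitions are admissible. So are the tree partitions of caterpillars, and a continuum of other families (Example~\ref{ex:many}).

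All random variables are real and have moments $\mu_n=\E X^n$ of every order. For an admissible family the $L$-cumulants $\ell_n=\ell_n(X)$ are determined by
\begin{equation}\label{eq:mom}
\mu_n\quad=\quad\sum_{\pi\in L([n])}\prod_{B\in\pi}\ell_{|B|},
\end{equation}
see \cite[Section 4]{Zw}.

\begin{defn}
An admissible family is \emph{additive} if for all random variables $X,Y$ there exists a random variable $Z$ such that
\begin{equation}\label{eq:add}
\ell_n(Z)\quad=\quad\ell_n(X)+\ell_n(Y)\qquad\mbox{for every }n\geq1.
\end{equation}
\end{defn}

The moments of $Z$ are prescribed by (\ref{eq:mom}) and (\ref{eq:add}), so the only issue is positivity.

\begin{exmp}\label{ex:central}
Suppose that $L([4])$ contains no partition into two pairs. This is the case for $\mathbf{C}$, which gives the central moments. If $X$ and $Y$ are uniform on $\{-1,1\}$, then they have $\ell_1=0$ and $\ell_2=\ell_4=1$. Hence $\E Z^2=\E Z^4=2$, which is impossible.
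\end{exmp}

Let $\NC_k$ be the family of non-crossing partitions in which every block nested inside another block has at most $k$ elements. Thus $\NC_0=\bI$, and $\NC_1$ consists of the tree partitions of caterpillars. Let $\bR$ be the family of \emph{relay partitions} introduced in Definition~\ref{def:relay}. Roughly speaking, it differs from $\NC_2$ in that an outer block may start just before the preceding one ends.

\begin{thm}\label{th:main}
For an admissible family $\bL$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $\bL$ is additive;
\item[(ii)] a random variable $Z$ satisfying (\ref{eq:add}) exists whenever each of $X$ and $Y$ takes at most two values;
\item[(iii)] $\bL$ is one of the six families $\bPi$, $\NC$, $\bI$, $\NC_1$, $\NC_2$ and $\bR$.
\end{itemize}
In these six cases $Z$ is bounded if $X$ and $Y$ are, so (\ref{eq:add}) defines a commutative and associative convolution of compactly supported probability measures.
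\end{thm}

The first three families give the classical, free and Boolean convolutions. The elements of $\NC_1$ are known in non-commutative probability as almost interval partitions, and so the tree cumulants of caterpillars linearize the Fermi convolution of Oravecz \cite{Or02} (see also \cite{DGSV}). The family $\NC_2$ gives the conditionally free convolution \cite{BLS} in which every law is paired with the semicircle law of the same mean and variance. Convolutions obtained by such pairings were studied in \cite{KW,Or05a}. We claim no novelty for the additivity of these five families. The new results are the additivity of $\bR$, which we have not found in the literature, and the completeness of the list.

The closest earlier classifications are those of Speicher \cite{Spe97}, Ben Ghorbal and Sch\"urmann \cite{BGS} and Muraki \cite{Mur}. They concern universal products of linear functionals on arbitrary algebras, and in the symmetric case they leave only the classical, free and Boolean products. Their axioms are much stronger than positivity on the real line, and they exclude the last three families of Theorem~\ref{th:main}. General families of partitions were considered in \cite{DGSV} in connection with the independence of constants. Positivity on the line has been decided for particular formulas. For example, Oravecz \cite{Or05b} showed that it fails for Nica's $q$-convolution.

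Section~\ref{sec:comb} introduces relay partitions and encodes the two-block partitions of a family as a set of words. In Section~\ref{sec:six} we construct the convolutions. In Section~\ref{sec:basic} we add two rare events and show that this leaves only a few possibilities for the set of words. The candidates which survive this test are treated in Section~\ref{sec:rest}.

\section{Basic combinatorics}\label{sec:comb}

We write partitions as words, with equal letters marking a block. For instance $13|24$ is written as $abab$. A \emph{split} is a partition with two blocks, and a \emph{pairing} is a partition into blocks of size two. Two blocks \emph{cross} if they contain four points forming $abab$. A partition of $[n]$ is \emph{irreducible} if no $[k]$ with $1\leq k<n$ is a union of blocks.

The \emph{span} of a block $B$ is the interval $[\min B,\max B]$. The block is \emph{open} at the points of its span which do not belong to it. Its points other than $\min B$ and $\max B$ are \emph{interior}. A block is \emph{inner} if its span lies in the span of another block, and \emph{outer} otherwise.

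\subsection{Relay partitions}

\begin{defn}\label{def:relay}
A \emph{relay partition} is a partition with the following two properties.
\begin{itemize}
\item[(R1)] No block is open at an interior point of another block.
\item[(R2)] If $B$ and $C$ cross and $\max B<\max C$, then $C$ is the only block open at $\max B$.
\end{itemize}
\end{defn}

Singletons play no role in these conditions. To describe the other blocks, take an interval partition with block sizes $k_1,\ldots,k_s\geq2$, where $s\geq 1$, and exchange the last point of each block with the first point of the next one. We call the result a \emph{chain}. For example, the sizes $3,2,3$ give $aabacbcc$.

\begin{lem}\label{lem:relay}
The irreducible relay partitions without singletons are obtained, each exactly once, by inserting non-crossing pairings (possibly empty) between the consecutive points of a chain. The family $\bR$ is admissible.
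\end{lem}
\begin{proof}
By (R1), two non-singleton blocks with intersecting spans form either $a^ibba^j$ or $a^ibab^j$, where $i,j\geq1$. In particular, if there are no singletons, then every inner block is a pair. An inner pair crosses nothing, because a block surrounding it would violate (R2). So the inner blocks form non-crossing pairings between consecutive points of the union of the outer blocks. Order the outer blocks $B_1,\ldots,B_s$ by their minima. Irreducibility gives $\min B_{i+1}<\max B_i$, and (R2) gives $\max B_i<\min B_{i+2}$. Hence they form a chain. Conversely, every partition of the stated form satisfies (R1) and (R2).

Condition (R1) passes to restrictions. If two blocks cross after restriction, then they formed $a^ibab^j$ before it and the two middle letters have survived. Thus the point tested in (R2) is unchanged, and (R2) passes to restrictions too.

For (C0) it is enough to refine one block $B$. Call its pieces new and the other blocks old. No old block is open at an interior point of $B$, and no new block is open at a point outside $B$ at which $B$ is not open. These two facts give (R1), and they give (R2) for two new or two old blocks. If a new block crosses an old block $C$, then $B$ crosses $C$ with the same tested point, so no further old block is open there. This point is either $\max B$ or lies between the first two points of $B$. In both cases no further new block is open there.
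\end{proof}

\begin{exmp}\label{ex:eleven}
Every partition of $[4]$ is a relay partition. Of the fifteen pairings of $[6]$ exactly eleven are relay partitions. These are the ten in which some block consists of two adjacent points, and the chain $abacbc$.
\end{exmp}

\begin{exmp}\label{ex:many}
The families $\NC_k$ are admissible. For a larger supply fix $J\subseteq\{4,5,\ldots\}$. Take the partitions in which only pairs take part in crossings, and in which the crossing graph has no induced cycle with length in $J$. This family is admissible. Different sets $J$ give different families, because every cycle is the crossing graph of a pairing.
\end{exmp}

\subsection{Splits and words}

Let $W=W(\bL)$ be the set of words in $a,b$ whose partition lies in $\bL$. It is closed under deleting letters and under exchanging $a$ with $b$. For $i,j\geq1$ let $c_{ij}$ be the number of its words with $i$ letters $a$ and $j$ letters $b$, and put
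$$
F(\alpha,\beta)\quad=\quad\sum_{i,j\geq1}c_{ij}\alpha^i\beta^j.
$$
Note that $c_{ii}$ is even, and that $F(z,z)=2\sum_nN_nz^n$, where $N_n$ is the number of splits in $L([n])$. In the same way, $W_3$ is the set of words in $a,b,c$ which use all three letters and whose partition lies in $\bL$. Its generating function is $F_3(\alpha,\beta,\gamma)$.

A \emph{pattern} is a word in which some letters carry a star, standing for an arbitrary power. We write $\lan{w_1,\ldots,w_k}$ for the smallest set which contains all words described by the patterns $w_i$ and is closed under deletion and exchange. We say that $W$ \emph{contains} $w$ if $W\supseteq\lan{w}$. The set $W(\bPi)$ consists of all words, and
\begin{gather*}
W(\bI)=\lan{a^*b^*},\qquad W(\NC_1)=\lan{a^*b^*,a^*ba^*},\qquad W(\NC)=\lan{a^*b^*a^*},\\
W(\NC_2)=\lan{a^*b^*,a^*bba^*},\qquad W(\bR)=\lan{a^*bba^*,a^*bab^*}.
\end{gather*}

\begin{lem}\label{lem:splits}
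Let $\bL$ be admissible and let $\bL'$ be one of the six families. If $W(\bL)=W(\bL')$, then $\bL\supseteq\bL'$. If in addition $\bL'\neq\bR$, then $\bL=\bL'$.
\end{lem}
\begin{proof}
Every partition in $\bL'$ with at least two blocks has a block $B$ such that the split $B|B^c$ is in $\bL'$. For $\bPi$ take any block. In the other cases take an inner block which is an interval, or the last block if there is no inner block. The inclusion now follows from (C0) by induction. If $\bL'\neq\bR$, then a partition lies in $\bL'$ as soon as its restrictions to all unions of two blocks do. This gives the opposite inclusion.
\end{proof}

Suppose that $\bL\neq\bPi$. Then $W$ misses some word, and hence all long alternating words. So the number of \emph{runs} (maximal strings of equal letters) is bounded on $W$, and therefore also on $W_3$. If the letters of the runs are fixed, the allowed vectors of run lengths form a down-set. By Dickson's lemma its complement has finitely many minimal elements. Hence, for $n_0$ large enough, membership does not change when a run length $\geq n_0$ is replaced by another one.

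It follows that $W$ and $W_3$ are finite disjoint unions of \emph{cells}. In a cell the letters of the runs are fixed, some runs have fixed lengths less than $n_0$, and the remaining \emph{long} runs have arbitrary lengths $\geq n_0$. We denote a cell by the pattern with stars on its long runs. Put $\ba=1-\alpha$ and $\bb=1-\beta$. A cell of $W$ with $r$ long runs of $a$ and $s$ long runs of $b$ has the generating function
\begin{equation}\label{eq:cell}
\alpha^i\beta^j\,\ba^{-r}\,\bb^{-s}\qquad\mbox{for some }i,j,
\end{equation}
and similarly for $W_3$. In particular, $F$ is a Laurent polynomial in $\ba$ and $\bb$.

\section{The six $L$-convolutions}\label{sec:six}

For a bounded centered random variable $X$ with variance $v=\ell_2>0$ define
$$
G(z)=\sum_{n\geq0}\mu_nz^{-n-1},\qquad K(z)=z-\frac1{G(z)},\qquad r(u)=\sum_{k\geq2}\ell_ku^{1-k}.
$$

\begin{prop}\label{prop:transform}
For the families $\NC_1$, $\NC_2$ and $\bR$ we have, respectively,
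$$
r(u)=K(u),\qquad r(u)=K\Big(u+\frac vu\Big),\qquad \frac1{r(u)}=\frac1{K(u+v/u)}+\frac1u.
$$
\end{prop}
\begin{proof}
In these families a partition is an arbitrary concatenation of irreducible ones. Hence $K(z)=\sum_n\sum_\pi z^{1-n}\prod_{B\in\pi}\ell_{|B|}$, where $\pi\in L([n])$ is irreducible. Since $\ell_1=0$, we may assume that $\pi$ has no singletons. For $\NC_1$ this leaves only the one-block partitions.

Non-crossing pairings are counted by the Catalan numbers, and $\sum_m{\rm Cat}_mv^mz^{-2m-1}=1/u$ if $z=u+v/u$. So inserting such pairings between $k$ consecutive points turns $z^{1-k}$ into $u^{1-k}$. For $\NC_2$ this gives $K(z)=r(u)$. For $\bR$, Lemma~\ref{lem:relay} gives $K(z)=u\sum_{s\geq1}(r(u)/u)^s$, which is the third formula.
\end{proof}

We use some standard facts about Cauchy transforms (see \cite[Section 2]{Maa}). Let $\C^+$ be the upper half-plane. A real series $G(z)=1/z+\cdots$ which converges near infinity comes from a bounded random variable if and only if it extends analytically to $\C^+$ with $\im G<0$. In that case $\im(1/G(z))\geq\im z$. If the variable is centered with variance $v>0$, then $K/v$ is again a function of this kind. Thus
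\begin{equation}\label{eq:nev}
\im\frac1{K(z)}\quad\geq\quad\frac{\im z}v\qquad\mbox{for }z\in\C^+.
\end{equation}

\begin{thm}\label{th:exist}
The six families are additive, and $Z$ is bounded if $X$ and $Y$ are.
\end{thm}
\begin{proof}
It suffices to treat bounded $X$ and $Y$. Indeed, finitely many moments of any random variable can be matched by a finitely supported one. So in general the moments prescribed for $Z$ form a positive semidefinite sequence, and Hamburger's theorem applies.

For $\bPi$, $\NC$ and $\bI$ the statement is the existence of the classical, free \cite{Voi,Spe94} and Boolean \cite{SW} convolutions. In the other three families singletons can be inserted and deleted freely, so adding a constant to a variable changes only $\ell_1$. We may therefore assume that $X,Y$ are centered, with variances $v_1,v_2>0$ and functions $K_1,K_2$. Let $v=v_1+v_2$, and let $K$ be the series prescribed for $Z$. By Proposition~\ref{prop:transform} it converges near infinity. It remains to extend it to $\C^+$ with $\im K<0$, because then $1/(z-K)$ is a Cauchy transform. For $\NC_1$ we have $K=K_1+K_2$ and we are done.

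For $z\in\C^+$ let $u\in\C^+$ be the solution of $u+v/u=z$ with $|u|^2>v$. It is analytic in $z$. Put
$$
y=\im u,\qquad\theta=|u|^{-2}<1/v,\qquad\omega_i=u+v_i/u.
$$
Then $\im\omega_i=y(1-v_i\theta)>0$. For $\NC_2$ we have $K(z)=K_1(\omega_1)+K_2(\omega_2)$, which settles this case.

For $\bR$ we have
$$
\frac1{K(z)}=P-\frac1u,\qquad\mbox{where}\quad P=\frac{P_1P_2}{P_1+P_2},\qquad P_i=\frac1{K_i(\omega_i)}+\frac1u.
$$
By (\ref{eq:nev}), $\im P_i\geq y(1/v_i-2\theta)$. One of these bounds may be negative, but their sum is positive because $1/v_1+1/v_2\geq4/v$. So $P$ is analytic on $\C^+$. Let $s_1=P_2/(P_1+P_2)$ and $s_2=1-s_1$. Then $P=s_1P_1=s_2P_2$, and hence
$$
P\,\,=\,\,(\bar s_1+\bar s_2)P\,\,=\,\,|s_1|^2P_1+|s_2|^2P_2.
$$
We claim that
$$
|s_1|^2\Big(\frac1{v_1}-2\theta\Big)+|s_2|^2\Big(\frac1{v_2}-2\theta\Big)\quad\geq\quad\frac1v-2\theta.
$$
For fixed $s_1,s_2$ both sides are affine in $\theta$. At $\theta=0$ and at $\theta=1/v$ the claim reads $|s_1|^2/v_1+|s_2|^2/v_2\geq|s_1\pm s_2|^2/v$, which is the Cauchy--Schwarz inequality. Therefore $\im(1/K(z))=\im P+y\theta\geq y(1/v-\theta)>0$.
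\end{proof}

\begin{exmp}
Let $\bL=\bR$ and let $X,Y$ be uniform on $\{-1,1\}$. Then $K_i(z)=1/z$, so $P_i=u+2/u$ and $K(z)=2/u$, where $z=u+2/u$. Hence $G(z)=1/u$, and $Z$ has the semicircle law on $[-2\sqrt2,2\sqrt2]$. The classical and the free convolution give here the binomial and the arcsine law.
\end{exmp}

\begin{exmp}[The central limit law]
Since $\ell_k(\lambda X)=\lambda^k\ell_k(X)$, the normalized $\bR$-convolution powers of a centered variable converge in moments to the law with $r(u)=1/u$. For this law $K(z)=(z^2-4)^{-1/2}$. It has the density
$$
\frac1\pi\cdot\frac{\sqrt{4-x^2}}{1+x^2(4-x^2)}\qquad\mbox{on }[-2,2],
$$
together with two atoms of mass $1/(10+4\sqrt5)$ each at $\pm\sqrt{2+\sqrt5}$.
\end{exmp}

\section{Basic properties of additive families}\label{sec:basic}

From now on $\bL\neq\bPi$ is an admissible family which satisfies condition (ii) of Theorem~\ref{th:main}. Reversing the order of $[n]$ changes neither the $L$-cumulants nor any of the six families, so we may replace $\bL$ by its reversal when convenient.

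\subsection{Sums of rare events}

Given $X$ and $Y$ with at most two values, let $\varphi$ be the linear functional on $\R[x]$ which sends $x^n$ to the $n$th moment of $Z$. It is \emph{positive}, that is, nonnegative on squares. We will expand $\varphi$ in a small parameter, as one does in the Schoenberg correspondence. If $\varphi=\sum_k\epsilon^k\Lambda_k$ for small $\epsilon>0$, and $\Lambda_0,\ldots,\Lambda_{k-1}$ vanish on the multiples of $p^2$, then $\Lambda_k(p^2q^2)\geq0$ for all $q\in\R[x]$.

For a functional $\Lambda$ put $f_\Lambda(z)=\sum_n\Lambda(x^n)z^n$. The \emph{degree} of a rational function is the degree of its numerator minus that of its denominator.

\begin{lem}\label{lem:poles}
Suppose that $f_\Lambda$ is rational with real poles, that $p\neq0$, and that $\Lambda(p^2q^2)\geq0$ for all $q$. Let $m_\xi$ be the multiplicity of $\xi$ as a root of $p$. Then a pole of $f_\Lambda$ at $1/\xi$ has order at most $2m_\xi+1$, the degree of $f_\Lambda$ is at most $2m_0$, and $\lim_{z\to\infty}z^{-2m_0}f_\Lambda(z)\geq0$.
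\end{lem}
\begin{proof}
By partial fractions, $\Lambda$ is a finite combination of the functionals $g\mapsto g^{(k)}(\xi)$. A pole of order $k+1$ at $1/\xi$ means that the highest derivative at $\xi$ has order $k$. A term $z^k$ of the polynomial part corresponds to $g^{(k)}(0)/k!$. The functional $g\mapsto\Lambda(p^2g)$ is positive, so it is given by a measure. It annihilates the square of a nonzero polynomial, so this measure is finitely supported. Hence it involves no derivatives and its weights are nonnegative. If $\Lambda$ has order at least $2m_\xi$ at $\xi$, then multiplication by $p^2$ lowers this order by exactly $2m_\xi$ and preserves the sign of the leading coefficient. All three statements follow.
\end{proof}

Let $X$ equal $\alpha\neq0$ with probability $s$, let $Y$ equal $\beta\neq0$ with probability $t$, and let both be zero otherwise. Then $\ell_i(X)=\alpha^i(s-N_is^2+O(s^3))$, and similarly for $Y$. A moment of $Z$ is a sum over partitions with blocks coloured by $X$ or $Y$. Separating the monochromatic ones we obtain
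\begin{equation}\label{eq:expand}
\begin{split}
f_\varphi(z)\,\,=\,\,&1+\frac{s\alpha z}{1-\alpha z}+\frac{t\beta z}{1-\beta z}+\sum_{i,j\geq1}c_{ij}\ell_i(X)\ell_j(Y)z^{i+j}\\
&+\frac{s^2t}2F_3(\alpha z,\alpha z,\beta z)+\frac{st^2}2F_3(\alpha z,\beta z,\beta z)+\cdots,
\end{split}
\end{equation}
where the omitted terms have degree at least four in $s,t$. The terms of degree at most one correspond to evaluations at $0$, $\alpha$ and $\beta$. The only term of degree two is $stF(\alpha z,\beta z)$.

\begin{rem}\label{rem:literal}
Thus the numbers $c_{ij}$ can be read off from the convolution. In particular, the six convolutions are different. For the ordinary sum of independent variables $c_{ij}=\binom{i+j}i$, so by Lemma~\ref{lem:splits} the literal form of (P4) holds only for $\bPi$.
\end{rem}

\begin{lem}\label{lem:laurent}
Every cell of $W$ has at most three long runs. Every monomial $\ba^k\bb^l$ of $F$ satisfies
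\begin{equation}\label{eq:window}
k,l\geq-3,\qquad-3\leq k+l\leq2.
\end{equation}
Moreover, $\lim_{z\to\infty}z^{-2}F(\alpha z,\beta z)\geq0$ for all real $\alpha,\beta\neq0$.
\end{lem}
\begin{proof}
Put $s=t$ and apply Lemma~\ref{lem:poles} to the term of degree two. For $\alpha=\beta=1$ and $p=x(x-1)$ we find that $F(z,z)$ has a pole of order at most three at $1$. The leading terms of (\ref{eq:cell}) at this pole are positive and cannot cancel. This gives the first statement and the lower bounds in (\ref{eq:window}). For general $\alpha,\beta$ take $p=x(x-\alpha)(x-\beta)$. Then $F(\alpha z,\beta z)$ has degree at most two and the limit is nonnegative. For generic $\alpha,\beta$ this degree is the largest value of $k+l$.
\end{proof}

\subsection{Counting splits}

We first show that additivity implies the condition (C1) of \cite{Zw} for semi-invariance, with a single exception.

\begin{lem}\label{lem:C1}
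Either $\bL=\bI$, or $W$ contains $a^*ba^*$.
\end{lem}
\begin{proof}
Let $X$ be a $0$--$1$ variable with mean $s$ and let $Y$ be a constant $\epsilon$, so that $\ell_n(Y)=0$ for $n\geq2$. Put $p=x(x-1)$. The polynomial $\epsilon\mapsto\varphi(p^2q^2)$ is nonnegative on $\R$ and vanishes at $0$. Hence $D=\partial_\epsilon\varphi|_{\epsilon=0}$ vanishes on all $p^2q^2$, and by polarization on all multiples of $p^2$. For $n\geq2$ we have $D(x^n)=c_{n-1,1}s+O(s^2)$. It follows that $(c_{i1})_{i\geq1}$ is an arithmetic progression. Since $c_{11}=2$ and $0\leq c_{i1}\leq i+1$, either $c_{i1}=i+1$ for all $i$, which is the second alternative, or $c_{i1}=2$ for all $i$.

In the latter case one of $aab$, $aba$, $baa$ is missing from $W$. By Example~\ref{ex:central}, $c_{22}>0$. Any split into two pairs has both $aab$ and $baa$ among its restrictions. So $aba$ is missing, and $W\subseteq\lan{a^*b^*}$. Then $N_3=2$, $N_4=3$ and $0\leq N_n\leq n-1$. Since $F(z,z)$ has degree at most two and no pole other than $1$, the number $N_n$ is a polynomial in $n$ for $n\geq3$. Therefore $N_n=n-1$, and $\bL=\bI$ by Lemma~\ref{lem:splits}.
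\end{proof}

We assume from now on that $W$ contains $a^*ba^*$. The set
$$
S\quad=\quad\{(x,y,z)\in\N^3:\,a^xba^yba^z\in W\}
$$
is a down-set, where $0\in\N$, and $c_{i2}$ counts its points with $x+y+z=i$. By a \emph{plane} we mean a subset of $\N^3$ obtained by fixing one coordinate. The planes $x=0$, $y=0$ and $z=0$ correspond to the patterns $ba^*ba^*$, $a^*bba^*$ and $a^*ba^*b$.

\begin{prop}\label{prop:types}
For all $i,j\geq2$ we have
\begin{equation}\label{eq:cij}
c_{ij}\,\,=\,\,2+e_1(i+j-2)+e_2\big((i-1)\delta_{j2}+(j-1)\delta_{i2}\big)+e_3,
\end{equation}
where the \emph{type} $(e_1,e_2,e_3)$ is one of
$$
(0,0,0),\quad(0,1,0),\quad(0,1,2),\quad(1,0,0),\quad(1,1,0),\quad(2,0,0).
$$
The number of cells of $W$ with two long runs of $a$ and one long run of $b$ is $e_1$. The number of planes in $S$ is $e_1+e_2$.
\end{prop}
\begin{proof}
The family $\NC_1$ has $c_{i1}=i+1$, and $c_{ij}=2$ for $i,j\geq2$. Its generating function
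$$
F_0\,\,=\,\,\beta(\ba^{-2}-1)+\alpha(\bb^{-2}-1)-2\alpha\beta+2\alpha^2\beta^2\ba^{-1}\bb^{-1}
$$
satisfies (\ref{eq:window}), and $z^{-2}F_0(\alpha z,\beta z)\to0$. We have $F=F_0+\alpha^2\beta^2Q$ for a symmetric Laurent polynomial $Q$ in $\ba,\bb$. The factor $\alpha^2\beta^2=(1-\ba)^2(1-\bb)^2$ has constant term $1$ and degree four. So the monomials of $Q$ satisfy $k,l\geq-3$ and $-3\leq k+l\leq-2$, that is,
\begin{align*}
Q\,\,=\,\,&e_1(\ba^{-2}\bb^{-1}+\ba^{-1}\bb^{-2})+e_2(\ba^{-2}+\bb^{-2})+e_3\ba^{-1}\bb^{-1}\\
&+e_4(\ba^{-3}+\bb^{-3})+e_5(\ba^{-3}\bb+\ba\bb^{-3}).
\end{align*}
The limit in Lemma~\ref{lem:laurent} equals
\begin{equation}\label{eq:top}
e_2(\alpha^2+\beta^2)+e_3\alpha\beta+e_5(\beta^3/\alpha+\alpha^3/\beta).
\end{equation}
Since it is nonnegative, $e_5=0$ and $2e_2\geq|e_3|$. Setting $\beta=0$ in $Q$ gives
$$
\sum_{i\geq2}(c_{i2}-2)\alpha^{i-2}\,\,=\,\,e_4\ba^{-3}+(e_1+e_2)\ba^{-2}+(e_1+e_3)\ba^{-1}+e_2+e_4.
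$$
If $S=\N^3$, then the left side is $\ba^{-3}+2\ba^{-2}+\ba^{-1}$ and $e_2=-1$, which is impossible. So $S$ consists of finitely many planes, say $d$, and a subset of finitely many lines. Then $c_{i2}=di+O(1)$, whence $e_4=0$ and $d=e_1+e_2$. This proves (\ref{eq:cij}). The description of $e_1$ follows from $c_{ii}=2e_1i+O(1)$. In particular, $e_1$ and $e_2$ are nonnegative integers.

By (\ref{eq:cij}), $c_{22}=2+2d+e_3$ and $c_{32}=c_{22}+e_1$. Hence $e_3$ is even, and $2+2e_1\leq c_{22}\leq6$, so that $c_{32}\leq8$. On the other hand, the planes of $S$ cover all points outside a translate of $\N^3$ whose corner has coordinate sum $d$. Thus
\begin{equation}\label{eq:planes}
c_{i2}\quad\geq\quad\binom{i+2}2-\binom{i-d+2}2,
\end{equation}
where the last term is omitted if $i<d$. For $d\geq3$ this gives $c_{32}\geq9$, a contradiction. For $d=2$ it gives $c_{22}\geq5$ and $c_{32}\geq7$, so $e_3=0$ and $e_1\geq1$. For $d=1$ it gives $c_{32}\geq4$, so $e_1+e_3\geq0$. Together with $|e_3|\leq2e_2$ this leaves the six listed types.
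\end{proof}

\subsection{From counts to words}

Besides the sets $W$ of our families, six further sets of words will appear. Direct counting shows that all the sets below satisfy (\ref{eq:cij}) with the indicated types.
$$
\begin{array}{c|l}
\mbox{type}&\mbox{sets of words}\\\hline
(0,0,0)&W(\NC_1)\\
(0,1,0)&W(\NC_2)\\
(0,1,2)&W(\bR),\quad U_0=\lan{a^*ba^*b,\,a^*bab^*},\\
&U_1=\lan{a^*ba^*b,\,a^*b^*a},\quad U_2=\lan{a^*ba^*b,\,ba^*b^*}\\
(1,0,0)&W(\NC)\\
(1,1,0)&U_3=\lan{a^*ba^*b,\,a^*b^*a^*}\\
(2,0,0)&U_4=\lan{a^*ba^*b^*,\,a^*b^*a^*},\quad U_5=\lan{a^*b^*a^*b}
\end{array}
$$

\begin{prop}\label{prop:words}
Up to reversal, one of the following holds:
\begin{itemize}
\item[(a)] $\bL$ is $\NC_1$, $\NC_2$ or $\NC$;
\item[(b)] $W$ has type $(0,1,2)$, contains $a^*bba^*$, and contains $a^*bab^*$ or $a^*b^*a$;
\item[(c)] $W$ is one of $U_0,\ldots,U_5$.
\end{itemize}
\end{prop}
\begin{proof}
If $W$ contains a set of its own type from the table, then the two are equal. We use this and Lemma~\ref{lem:splits} without further comment. Since $c_{ii}>0$ for all $i$, the set $W$ contains $a^*b^*$. This settles the type $(0,0,0)$.

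For the type $(0,1,0)$ we have $c_{i2}=i+1$ if $i\geq3$. So the only plane of $S$ contains both $(i,0,0)$ and $(0,0,i)$. It is the plane $y=0$, and $\bL=\NC_2$.

For the type $(0,1,2)$ there are four cells with long runs of both letters, each with exactly two long runs. So there is such a cell besides $a^*b^*$ and $b^*a^*$, and $W$ contains one of $a^*bab^*$, $a^*b^*a$, $ba^*b^*$. If the plane of $S$ is $y=0$, we obtain (b). Otherwise we may assume that it is $z=0$, and then $W$ is $U_0$, $U_1$ or $U_2$.

Now let $e_1\geq1$. A cell with two long runs of $a$ and one long run of $b$ reduces by deletions to one of the \emph{basic} patterns
$$
a^*b^*a^*,\qquad a^*ba^*b^*,\qquad b^*a^*ba^*.
$$
Fix $i\geq4$ and count the splits into two blocks of size $i$. The basic patterns give $i$, $i+1$ and $i+1$ of them. If $e_1=1$, then there are $c_{ii}/2=i$ such splits in total, so $W$ contains $a^*b^*a^*$. This settles the type $(1,0,0)$. For the type $(1,1,0)$ equality holds in (\ref{eq:planes}), so the point $(0,i,0)\in S$ lies on one of the two planes. One plane is $y=0$, hence the other is $x=0$ or $z=0$. Up to reversal $W=U_3$.

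For the type $(2,0,0)$ there are two such cells and $2i-1$ splits. Suppose that both cells are basic. The last two basic patterns have only two splits in common, and so together they give $2i$ splits. Thus one of the cells is $a^*b^*a^*$, and up to reversal $W=U_4$.

Suppose finally that one of the cells is not basic. According to the position of its additional letters, $W$ contains up to reversal one of
$$
a^*b^*a^*b,\quad a^*bab^*a^*,\quad ba^*ba^*b^*,\quad a^*bba^*b^*,\quad a^*ba^*bab^*,\quad a^*ba^*b^*a.
$$
The second pattern gives $i$ crossing splits $a^kbab^{i-1}a^{i-1-k}$ in addition to the $i$ non-crossing ones. Each of the last four gives the $i+1$ splits of $a^*ba^*b^*$, whose last run has length at least $i-1$, and $i$ further splits whose last run has length $i-2$ or $1$. All these totals exceed $2i-1$. Only the first pattern remains, and $W=U_5$.
\end{proof}

\section{The remaining families}\label{sec:rest}

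The families in cases (b) and (c) satisfy all the conditions of Lemma~\ref{lem:laurent}. We separate $\bR$ from the others by two further tests.

\subsection{Partitions with three blocks}

For the type $(0,1,2)$ the form (\ref{eq:top}) equals $(\alpha+\beta)^2$. It vanishes for $\beta=-\alpha$, and this puts strong conditions on the next term of (\ref{eq:expand}).

\begin{prop}\label{prop:three}
We have $W\neq U_0$, and in case (b) we have $\bL=\bR$.
\end{prop}
\begin{proof}
Let $\bL$ be of type $(0,1,2)$. We compare it with $\bR$, which has the same type and is additive by Theorem~\ref{th:exist}. Let $\Delta$ be the function $F_3$ of $\bL$ minus that of $\bR$. Since singletons can be inserted freely in both families, the words in which some letter occurs once cancel. Hence
$$
\Delta=\alpha^2\beta^2\gamma^2H,\qquad H=H_0+H_1(\alpha+\beta+\gamma)+\cdots.
$$
By Example~\ref{ex:eleven}, $H_0=6(m-11)$, where $m$ is the number of pairings in $L([6])$.

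\emph{Degrees.} In (\ref{eq:expand}) put $t=\epsilon$ and $s=\lambda\epsilon$, where $\lambda\in\{1,2\}$. The coefficient of $\epsilon^3$ is rational with real poles, because $N_i$ is a polynomial in $i$ for $i\geq3$. For $\alpha=\beta=1$ the lower order functionals vanish on the multiples of $p^2$, where $p=x^2(x-1)^2$. For $\alpha=1$ and $\beta=-1$ the same holds with $p=x(x^2-1)^2$, because $F(z,-z)$ has degree at most one. By Lemma~\ref{lem:poles}, the coefficient of $\epsilon^3$ has degree at most four in the first case and at most two in the second.

This is true for both families, and the first line of (\ref{eq:expand}) is the same for both up to order $\epsilon^3$. Subtracting, and using the two values of $\lambda$, we obtain
\begin{equation}\label{eq:degH}
\deg H(z,z,z)\leq-2,\qquad\deg H(z,z,-z)\leq-4.
\end{equation}

\emph{Poles.} In either family consider the cells of $W_3$ in which every letter occurs at least twice. Since $c_{i3}$ is bounded, a letter which occurs between two long runs of another letter occurs exactly twice. Since $S\neq\N^3$, it occurs in only one of the gaps between consecutive long runs of that letter. Two letters cannot both have two long runs, since this would lead to $a^*ca^*b^*cb^*$ and thus to two planes in $S$. It follows that a cell has at most three long runs. If it has three, then up to order they are distributed among $a,b,c$ as $(3,0,0)$, $(2,1,0)$ or $(1,1,1)$, and every letter without a long run occurs exactly twice.

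Let $h_1,h_2,h_3$ be the numbers of cells with exactly these three distributions for $\bL$, minus the same numbers for $\bR$. Put $\eta=h_1+2h_2$. All poles have order at most three, so by (\ref{eq:degH}) there is a constant $\kappa$ such that
$$
H(z,z,z)=\frac{H_0+3(H_1-H_0)z}{(1-z)^3},\qquad H(z,z,-z)=\frac{H_0+H_1z+\kappa z^2}{(1-z^2)^3}.
$$
We compute the leading coefficients at the triple poles from the cells. The first function at $z=1$, and the second function at $z=1$ and $z=-1$, give
$$
3H_1-2H_0=3\eta+h_3,\qquad\frac{H_0+H_1+\kappa}8=2h_1+2h_2,\qquad\frac{H_0-H_1+\kappa}8=h_1.
$$
Hence $H_1=4\eta$ and $9\eta=2H_0+h_3$. Let $\tau$ be the number of cells of $\bL$ whose long runs are $a^*,b^*,c^*$ in this order. For $\bR$ this number is $4$, because each of the two pairs of consecutive blocks may cross or not. So $h_3=6(\tau-4)$ and
\begin{equation}\label{eq:key}
3\eta\quad=\quad4(m-11)+2(\tau-4).
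\end{equation}

\emph{The set $U_0$.} Here $m=15$ by (C0), since the pair containing the last point can always be split off. Two blocks with at least three elements each can form exactly the same words as in $\bR$. This gives $\tau\leq4$, and all four cells occur by (C0). Then (\ref{eq:key}) reads $3\eta=16$, which is impossible.

\emph{Case (b).} The only plane of $S$ is $y=0$, and a block of two adjacent points can be inserted anywhere. So the cells with distribution $(3,0,0)$ are $a^*bba^*cca^*$ and $a^*cca^*bba^*$. Those with distribution $(2,1,0)$ come from the four cells of $W$ with long runs of both letters, by inserting $cc$ into the long run of $a$. The same holds for $\bR$, and therefore $\eta=0$.

The ten pairings of $[6]$ with a block of adjacent points lie in $\bL$. If $W$ contains $a^*b^*a$, then by (C0) the family also contains the pairing $abcbca$ and the cells
$$
a^*b^*c^*,\quad a^*b^*c^*b,\quad a^*b^*c^*a,\quad a^*b^*c^*ba,\quad a^*b^*ac^*.
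$$
Thus $m\geq11$ and $\tau\geq5$, contrary to (\ref{eq:key}).

So $W$ contains $a^*bab^*$. Then $W=W(\bR)$, and $\bL\supseteq\bR$ by Lemma~\ref{lem:splits}. In particular $m\geq11$ and $\tau\geq4$, and (\ref{eq:key}) forces $m=11$. Now $H_0=H_1=0$, so $H(z,z,z)=0$, and $\bL$ has the same three-block partitions as $\bR$. Since (R1) and (R2) involve at most three blocks, $\bL=\bR$.
\end{proof}

\subsection{Perturbing a coin toss}

The last five candidates lead to differential equations, which can be solved explicitly.

\begin{lem}\label{lem:rec}
Let $W$ be one of $U_1,\ldots,U_5$ and let $\ell_1=0$. Then the formal series $G(z)=\sum_{n\geq0}\mu_nz^{-n-1}$ satisfies
\begin{equation}\label{eq:rec}
zG=1-\ell_2G'+\sum_{k\geq3}\ell_k\Phi_k,\qquad
\Phi_k=\begin{cases}z^{2-k}G^2&\mbox{for }U_1,U_2,\\G^k&\mbox{for }U_3,\\-G^{k-2}G'&\mbox{for }U_4,U_5.\end{cases}
\end{equation}
\end{lem}
\begin{proof}
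Consider a partition in $\bL$ without singletons. Let $B$ be the block of the last point, and let $k=|B|$. The other points lie in $k$ gaps, numbered from $0$ (before $\min B$) to $k-1$. If $k=2$, there is no restriction on the position of $B$, because $W$ contains $a^*ba^*b$. If $k\geq3$, we inspect the words of $W$ which end in $b$, and have $k$ letters $b$ and at least two letters $a$. They show that every other block lies in a single \emph{region}, where the regions are:
\begin{itemize}
\item for $U_1$, the gap $0$ and the gap $k-1$;
\item for $U_2$, the gap $0$ and the gap $1$;
\item for $U_3$, each of the $k$ gaps;
\item for $U_4$, the union of the gaps $0$ and $1$, and each of the other gaps;
\item for $U_5$, the union of the gaps $0$ and $k-1$, and each of the other gaps.
\end{itemize}
Conversely, the regions can be split off one after another by splits from $W$. For $U_1,U_2$ start with the gap $0$, and for $U_4,U_5$ end with the union of two gaps. By (C0), each region may therefore carry an arbitrary partition from $\bL$.

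Attach to each gap the point of $B$ which follows it. An empty gap then contributes $1/z$, and a region made of one gap contributes $G$. A region made of two gaps contributes $\sum_n(n+1)\mu_nz^{-n-2}=-G'$. This gives (\ref{eq:rec}).
\end{proof}

\begin{lem}\label{lem:ode}
Let $\sigma$ be a positive measure on $\R$ with moments $\sigma_n$, and let $T$ be the sum of a polynomial and the formal series $\sum_n\sigma_nz^{-n-1}$. Let $p,q$ be nonzero real polynomials with $\deg q\geq\deg p$. If $pT'+qT$ differs by a polynomial from a finite sum $\sum_jw_j/(z-x_j)$ with $x_j\in\R$, then
$$
p\sigma'+q\sigma\,\,=\,\,\sum_jw_j\delta_{x_j}
$$
in the sense of distributions.
\end{lem}
\begin{proof}
The coefficient of $z^{-n-1}$ gives $\int(qx^n-(px^n)')\,d\sigma=\sum_jw_jx_j^n$. This recursion implies $|\sigma_n|\leq C^{n+1}n!$ for some $C$, so $\sigma$ has an exponential moment. The Fourier transform of $p\sigma'+q\sigma-\sum_jw_j\delta_{x_j}$ is therefore analytic in a strip around $\R$. By the recursion all its derivatives at zero vanish.
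\end{proof}

\begin{prop}\label{prop:ode}
The set $W$ is none of $U_1,\ldots,U_5$.
\end{prop}
\begin{proof}
Let $X$ be uniform on $\{-1,1\}$. For $\epsilon>0$ let $Y$ be the centered variable whose values are the two roots of $y^2-\beta y-\epsilon$. Its $L$-cumulants are polynomials in $\epsilon$, with $\ell_k(Y)=\epsilon\beta^{k-2}+O(\epsilon^2)$ for $k\geq2$. Apply (\ref{eq:rec}) to $Z$, and denote by a dot the derivative in $\epsilon$ at $0$. At $\epsilon=0$ we have
$$
\ell_2=1,\qquad G=\frac z{z^2-1},\qquad G'=-\frac{z^2+1}{(z^2-1)^2}.
$$
The functional $g\mapsto\dot\varphi((x^2-1)^2g)$ is positive, so it is given by a positive measure $\sigma$. Put
$$
T\,\,=\,\,(z^2-1)^2\dot G\,\,=\,\,z+\beta+\sum_{n\geq0}\sigma_nz^{-n-1}.
$$
Since $\mu_4=\ell_4+3\ell_2^2$, the total mass of $\sigma$ is $\sigma_0=\dot\mu_4-2\dot\mu_2=4+\beta^2$. We will use the number $\rho=e^{1/2}\int_1^\infty e^{-x^2/2}dx$. It exceeds $1/2$, because $\int_1^\infty(1+x^{-2})e^{-x^2/2}dx=e^{-1/2}$.

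\emph{The sets $U_1$ and $U_2$.} Take $\beta=1$. In terms of $f=1/G$, equation (\ref{eq:rec}) reads $zf-f^2-\ell_2f'=\sum_{k\geq3}\ell_kz^{2-k}$. Hence $(z-2f)\dot f-\dot f'=f'+1/(z-1)$. Substituting $f=z-1/z$ and $\dot f=-T/z^2$ we get
$$
zT'+(z^2-4)T\,\,=\,\,z^3+z+\frac{z^3}{z-1}.
$$
By Lemma~\ref{lem:ode}, $x\sigma'+(x^2-4)\sigma=\delta_1$. So on $x>0$ the measure $\sigma$ has the density $x^4e^{-x^2/2}(C+e^{1/2}\mathbf{1}_{x>1})$, where $C\geq0$ by positivity. Its mass is at least $4+3\rho>5=\sigma_0$, a contradiction.

In the other cases take $\beta=0$ and put $h=-\dot G/G'=T/(z^2+1)$.

\emph{The set $U_3$.} Up to $O(\epsilon^2)$, equation (\ref{eq:rec}) has the form $z+(1+\epsilon)G'/G=\Psi(G)$, where the series $\Psi$ does not depend on $\epsilon$. Differentiating in $\epsilon$ and in $z$, and eliminating $\Psi'(G)$, we get $h'-hG/G'=1$. This means that
$$
(z^2+1)T'+z(z^2-3)T\,\,=\,\,(z^2+1)^2.
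$$
The constant terms give $\sigma_2=4\sigma_0$. By Lemma~\ref{lem:ode}, the density of $\sigma$ is a multiple of $(1+x^2)^2e^{-x^2/2}$, so $\sigma_2=\frac{11}3\sigma_0$. This contradicts $\sigma_0=4$.

\emph{The sets $U_4$ and $U_5$.} Up to $O(\epsilon^2)$, equation (\ref{eq:rec}) has the form $zG-1=-G'(\epsilon+\Psi(G))$. Hence $z\dot G=-G'-(\Psi(G)\dot G)'$, where $\Psi(G)\dot G=h(zG-1)$. This simplifies to $h'+zh=(z^2+1)/(z^2-1)$, or
$$
(z^2+1)T'+z(z^2-1)T\,\,=\,\,\frac{(z^2+1)^3}{z^2-1}.
$$
The residues of the right side at $\pm1$ are $\pm4$. By Lemma~\ref{lem:ode}, the measure $\sigma$ has the density $(1+x^2)e^{-x^2/2}(C+e^{1/2}\mathbf{1}_{|x|>1})$, where again $C\geq0$. Its mass is at least $2+4\rho>4=\sigma_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The implication (iii)$\Rightarrow$(i) and the statement on bounded variables are Theorem~\ref{th:exist}, and (i)$\Rightarrow$(ii) is trivial. Suppose that (ii) holds and that $\bL$ is neither $\bPi$ nor $\bI$. By Lemma~\ref{lem:C1}, Proposition~\ref{prop:words} applies. In case (a) the family is $\NC_1$, $\NC_2$ or $\NC$. In case (b) it is $\bR$ by Proposition~\ref{prop:three}. Case (c) is excluded by Propositions~\ref{prop:three} and~\ref{prop:ode}.
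\end{proof}

\begin{thebibliography}{99}

\bibitem{BGS} A.~Ben Ghorbal and M.~Sch\"urmann, \emph{Non-commutative notions of stochastic independence}, Math. Proc. Cambridge Philos. Soc. \textbf{133} (2002), 531--561.

\bibitem{BLS} M.~Bo\.zejko, M.~Leinert and R.~Speicher, \emph{Convolution and limit theorems for conditionally free random variables}, Pacific J. Math. \textbf{175} (1996), 357--388.

\bibitem{DGSV} C.~Diaz-Aguilera, T.~Gaxiola, J.~Santos and C.~Vargas, \emph{Combinatorics of NC-probability spaces with independent constants}, arXiv:2109.06019.

\bibitem{KW} A.~D.~Krystek and \L.~Wojakowski, \emph{Associative convolutions arising from conditionally free convolution}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{8} (2005), 515--545.

\bibitem{Maa} H.~Maassen, \emph{Addition of freely independent random variables}, J. Funct. Anal. \textbf{106} (1992), 409--438.

\bibitem{MOZ} M.~Micha\l{}ek, L.~Oeding and P.~Zwiernik, \emph{Secant cumulants and toric geometry}, Int. Math. Res. Not. (2015), arXiv:1212.1515.

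\bibitem{Mur} N.~Muraki, \emph{The five independences as natural products}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{6} (2003), 337--371.

\bibitem{Or02} F.~Oravecz, \emph{Fermi convolution}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{5} (2002), 235--242.

\bibitem{Or05a} F.~Oravecz, \emph{The number of pure convolutions arising from conditionally free convolution}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{8} (2005), 327--355.

\bibitem{Or05b} F.~Oravecz, \emph{Nica's $q$-convolution is not positivity preserving}, Comm. Math. Phys. \textbf{258} (2005), 475--478.

\bibitem{Spe94} R.~Speicher, \emph{Multiplicative functions on the lattice of non-crossing partitions and free convolution}, Math. Ann. \textbf{298} (1994), 611--628.

\bibitem{Spe97} R.~Speicher, \emph{On universal products}, Free Probability Theory, Fields Inst. Commun. \textbf{12}, Amer. Math. Soc., 1997, 257--266.

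\bibitem{SW} R.~Speicher and R.~Woroudi, \emph{Boolean convolution}, Free Probability Theory, Fields Inst. Commun. \textbf{12}, Amer. Math. Soc., 1997, 267--279.

\bibitem{Voi} D.~Voiculescu, \emph{Addition of certain non-commuting random variables}, J. Funct. Anal. \textbf{66} (1986), 323--346.

\bibitem{Zw} P.~Zwiernik, \emph{$L$-cumulants, $L$-cumulant embeddings and algebraic statistics}, J. Algebr. Stat. \textbf{3} (2012), 11--43, arXiv:1011.1722.

\end{thebibliography}

\end{document}
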